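# Stabilizing the Social Optimum via Bounded Surcharges: Constant-Factor Cost Adjustment for Steiner and Metric Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost adjustment stabilizes an unbalanced cooperative game by changing the prices of its resources. We ask how far any one price must move, and prove that a constant factor suffices for three classical families of games. Fix any socially optimal plan, keep the prices of the resources it uses, and multiply the other prices by $K$. The plan stays optimal and its full cost can be allocated in the core, with $K=2$ for undirected Steiner tree games, $K=5$ for undirected Steiner forest games, and $K=3$ for metric uncapacitated facility location games. In the last case only service costs need to change. Given the plan, each allocation is computable in polynomial time. The Steiner allocations do not depend on the unused links. Among rules with this property, 2 is best possible for trees, and at least 3 is needed for forests. For metric facility location with fixed opening costs, a factor of 2.12 is not enough. No constant factor stabilizes the optimal plans of all metric traveling salesman games, capacitated facility location games, or nonmetric facility location games.

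**Keywords:** cooperative game • core • cost adjustment • inverse optimization • Steiner forest game • facility location game

## 1. Introduction

Players who share a network or a set of facilities usually spend least by following one common plan. The plan is stable only if its cost can be divided so that no coalition does better alone, that is, only if the core is nonempty. Spanning tree games always pass this test (Bird 1976). Steiner tree games can fail it (Megiddo 1978), and so can facility location games (Goemans and Skutella 2004).

The traditional remedies are to subsidize the grand coalition or to penalize coalitions that leave it. Liu et al. (2024) proposed *cost adjustment*, in which an authority changes the cost coefficients of the underlying optimization problem and all coalitions face the same new prices. They formulate the search for a least-effort adjustment as an inverse optimization problem, solve it for matching and facility location games, and observe small adjustments on random instances.

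Their work gives no worst-case bound on how far a price must move. The instrument is of limited use if some price has to grow with the number of players. They also list two directions that bear on this issue: other games, including traveling salesman and capacitated facility location games, and adjustments confined to some coefficients and to prescribed ranges.

We show that one simple adjustment gives a bound independent of the instance for Steiner games and metric facility location games. It is a fixed proportional *surcharge* on whatever the optimal plan leaves unused. Nobody pays the surcharge when the plan is followed, so the players pay exactly the true minimum cost and the authority breaks even.

### 1.1. Motivation Example

Three players must connect to a source $s$ through hubs $A$, $B$, and $C$. Every hub is adjacent to $s$. Hub $A$ is adjacent to players 1 and 2, hub $B$ to players 1 and 3, and hub $C$ to players 2 and 3. All links cost 1. The grand coalition needs five links and each pair needs three. Stable shares therefore total at most 4.5, and the core is empty.

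Take the optimal tree $\{sB,B1,sC,C2,C3\}$ and double the price of every other link. Player 1 pays for $sB$ and $B1$, player 2 pays for $sC$ and $C2$, and player 3 pays for $C3$. The allocation $(2,2,1)$ is in the new core.

Doubling works in every undirected Steiner tree game. The difficulty in general is that unused links may be far cheaper than used ones. A coalition can combine a few of them with large parts of the planned tree and pay very little surcharge.

### 1.2. Surcharges and Approximate Stability

Constant-factor approximate cores are known for metric facility location, Steiner forest, and metric traveling salesman games (Goemans and Skutella 2004, Könemann et al. 2008, Faigle et al. 1998). Suppose the plan buys a resource set $T$ and a coalition $S$ could buy $X$ instead. An approximate core guarantees $\alpha(S)\le Kc(X)$ for the shares $\alpha$. Enforcing this requires charging deviators more than cooperators for the same resource. We need

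$$\alpha(S)\le c(X\cap T)+Kc(X\setminus T), \tag{1}$$

which allows no loss on the planned resources. Theorem 4 shows that a constant-factor approximate core does not imply (1) for any constant.

The closest result for networks is that of Anshelevich et al. (2008). They finance an optimal Steiner forest by a 3-approximate Nash equilibrium, and an optimal single-source tree by an exact one. We borrow their idea of grouping links according to the players who use them. Their guarantees concern one deviating player, whereas (1) concerns every coalition. Hoefer (2013) relates strong equilibria to the core and obtains approximate ones for covering and facility location games.

For facility location, the algorithm of Jain and Vazirani (2001) can be read as giving a factor-three adjustment for its own output, which need not be optimal. We must support a prescribed optimum. Our price caps adapt the facility radii of Mettu and Plaxton (2003) and the cost shares of Pál and Tardos (2003).

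### 1.3. Bounded Adjustment vs. Optimized Adjustment

Liu et al. (2024) minimize the total adjustment for a given instance. Additive graph stabilizers (Chandrasekaran et al. 2019) and projections onto balanced games (García-Segador et al. 2026) have a similar aim. We instead bound the relative change in each coefficient over a whole class of games. The total change need not be small.

Bounded multiplicative perturbations also underlie certified algorithms (Makarychev and Makarychev 2020) and equilibria with an endowment effect (Babaioff et al. 2018). A certified algorithm makes its own output optimal for nearby costs. Here the plan is already optimal, and the nearby costs must support a stable division of its cost. The endowment results establish an analogous property for auctions with submodular valuations.

### 1.4. Contributions, Results, and Organization

Table 1 summarizes the results, with $n$ the number of players.

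**Table 1.** Factors for Stabilizing a Prescribed Optimal Plan

| Game | Sufficient adjustment | Worst-case lower bound |
|---|---|---|
| Undirected Steiner tree | Unused links $\times2$ | 2, for rules that ignore unused links |
| Undirected Steiner forest | Unused links $\times5$ | 3, for rules that ignore unused links |
| Metric uncapacitated facility location | Unused service costs $\times3$ | Above 2.12, with opening costs fixed |
| Weighted matching | Unused weights $\div2$ | 2 |
| Metric traveling salesman | No constant | $\Omega(n)$ |
| Nonmetric uncapacitated facility location | No constant | $\Omega(\sqrt n)$ |
| Capacitated facility location | No finite factor | $\infty$ |

First, we prove an exchange property of forests. Every link can be given an owner so that, when a coalition builds a connected network, its members' links outside that network are covered by five individually removable sets. The Steiner results follow from this property.

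Second, we give a polynomial-time algorithm for metric facility location that takes any plan and either stabilizes it with factor three or returns a cheaper plan.

Third, we prove the lower bounds in Table 1, including negative answers for the traveling salesman and capacitated games.

Section 2 formulates the problem. Section 3 treats Steiner games, Section 4 treats the other games, and Section 5 concludes. Proofs not given in the text are in the appendix.

## 2. Formulation of Bounded Cost Adjustment

### 2.1. Preliminaries

Let $N=\{1,\dots,n\}$ be the players. Each coalition $S\subseteq N$ has a set of feasible integer solutions, and $\pi(S;c)$ is the minimum of $c^Tx$ over that set. Costs are nonnegative, except that the matching game of Section 4.2 is stated in terms of profits. A *plan* is a feasible solution $x^0$ for $N$. We write $\alpha(S)=\sum_{j\in S}\alpha_j$ and $t^+=\max\{t,0\}$.

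**Definition 1.** A cost vector $d$ *stabilizes* $x^0$ if some $\alpha\in\mathbb R^n$ satisfies
$$\alpha(N)=d^Tx^0,\qquad \alpha(S)\le\pi(S;d)\quad\text{for all }S\subseteq N.$$

Equivalently, $x^0$ is optimal under $d$ and $\alpha$ is in the core of the adjusted game.

### 2.2. Formulation: Adjustments and Surcharges

**Definition 2.** For $K\ge1$, a *$K$-adjustment* is a vector $d$ with $c\le d\le Kc$. The *$K$-surcharge* for $x^0$ is the $K$-adjustment with $d_k=c_k$ when $x^0_k>0$ and $d_k=Kc_k$ otherwise.

A stabilizing surcharge is feasible for the inverse problem of Liu et al. (2024), even when the total shared cost must remain exactly $c^Tx^0$. Stability is unchanged when all of $d$ is scaled by a positive number. Hence the lower bounds in Theorem 4 also apply to ranges $[\lambda c,K\lambda c]$ that allow prices to fall.

## 3. Stabilizing Steiner Games

A *Steiner forest game* is played on an undirected graph with edge costs $c\ge0$. Player $j$ has distinct terminals $s_j$ and $t_j$. An edge set *serves* $S$ if it connects $s_j$ to $t_j$ for all $j\in S$, and $\pi(S;c)$ is the least cost of such a set. In a *Steiner tree game*, all $t_j$ equal one source.

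Let $T$ be an inclusion-minimal set serving $N$. This loses no generality for optimal plans, whose redundant edges have cost zero. Then $T$ is a forest, and each of its edges lies on the $s_j$–$t_j$ path $P_j$ of some player.

### 3.1. Assigning Owners to Links

Root each tree of $T$, using the source as the root in a Steiner tree game. A vertex is *below* an edge if its path to the root contains that edge.

The *apex* of player $j$ is the vertex of $P_j$ nearest the root. It splits $P_j$ into two *legs*, one of which may have no edges. Each leg runs from a terminal, called its *foot*, up to the apex. Let $\Lambda(e)$ be the set of legs containing $e$. Edges with the same set $\Lambda(e)$ form a *class*.

We use three orders.

1. Order the legs by the positions of their feet in a depth-first preorder of $T$, breaking ties in a fixed way.
2. Order the legs in exactly the reverse way.
3. Order the players by decreasing depth of their apexes, breaking ties in a fixed way.

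The class of $e$ has three *slots*: $(1,\lambda_1)$, $(2,\lambda_2)$, and $(3,j)$. Here $\lambda_k$ is the first leg of $\Lambda(e)$ in order $k$, and $j$ is the first player in order 3 with $e\in P_j$. In a Steiner tree game, we omit the third slot. Different classes can have slots in common, but there are always enough to go around.

**Lemma 1.** *Each class can be assigned one of its slots so that no slot is assigned twice.*

**Algorithm 1** (Cost Allocation by Ownership)

*Step 1.* Compute the classes and their slots.

*Step 2.* Find an assignment as in Lemma 1 by bipartite matching.

*Step 3.* Give each class to the player who appears, or whose leg appears, in its assigned slot.

*Step 4.* Let $\alpha_j$ be the total cost of the edges owned by $j$.

### 3.2. An Exchange Property

Let $T_S$ be the set of edges owned by members of $S$. Given an edge set $X$, call $D\subseteq T\setminus X$ *removable* if $(T\setminus D)\cup X$ serves $N$. The next lemma explains why we selected first elements of orders.

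**Lemma 2.** *Let $\mathcal P$ be a linearly ordered family of paths covering $T$, and let $\operatorname{first}(e)$ be its first path containing $e$. Let $F\subseteq T$, and let $Y$ be any edge set. Suppose that*

*(i) any two edges of $F$ with the same first path lie on exactly the same paths of $\mathcal P$, and*

*(ii) $Y$ connects the ends of $\operatorname{first}(e)$ for every $e\in F$.*

*Then $(T\setminus F)\cup Y$ connects the ends of every path in $\mathcal P$.*

Lemma 2 applies directly to order 3. For orders 1 and 2, the coalition must also reach its apexes. This can be arranged in two edge-disjoint ways, which leads to $1+2+2$ removable sets.

**Lemma 3.** *Suppose that $X$ connects all terminals of $S$ to one another. Then $T_S\setminus X$ is a union of five removable sets. In a Steiner tree game, it is a union of two. These sets can be found in polynomial time.*

### 3.3. Stability and Lower Bounds

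Now let $T$ be optimal, and let $K$ be the number of sets in Lemma 3. For a removable set $D$, optimality gives
$$c(T)\le c\big((T\setminus D)\cup X\big)=c(T)-c(D)+c(X\setminus T).$$
Adding this inequality over the $K$ sets yields
$$c(T_S\setminus X)\le Kc(X\setminus T). \tag{2}$$

If $X$ serves $S$ but is disconnected, apply (2) to each component and the members of $S$ it serves, and add the results. Thus (2) holds whenever $X$ serves $S$. Since $\alpha(S)=c(T_S)$, we obtain
$$\alpha(S)\le c(T_S\cap X)+Kc(X\setminus T). \tag{3}$$
This implies (1). Also $\alpha(N)=c(T)$, which proves our first main result.

**Theorem 1.** *In an undirected Steiner forest game, every optimal plan is stabilized by its 5-surcharge. In an undirected Steiner tree game, every optimal plan is stabilized by its 2-surcharge. Given the plan, Algorithm 1 finds a core allocation of the adjusted game in polynomial time.*

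**Remark 1.** Inequality (3) charges a coalition nothing for links owned by outsiders. Stability therefore survives even if deviators may use those links for free. Moreover, if the minimal network $T$ is only a best-known plan, any coalition and network violating (3) yield a strictly cheaper plan through Lemma 3.

Call an allocation rule *oblivious* if it depends only on $T$, the costs of its edges, and the terminals. Algorithm 1 is oblivious, so the authority needs no information about unused links to run it.

**Theorem 2.** *Suppose that an oblivious rule gives a core allocation under the $K$-surcharge of every optimal plan. If it does so for all Steiner tree games, then $K\ge2$. If it does so for all Steiner forest games, then $K\ge3$.*

## 4. Facility Location, Matching, and Routing Games

### 4.1. Surcharges for the Metric Facility Location Game

In the uncapacitated facility location (UFL) game, opening facility $i$ costs $f_i\ge0$, and serving player $j$ from it costs $r_{ij}\ge0$. The game is *metric* if
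$$r_{hk}\le r_{hj}+r_{ij}+r_{ik}\quad\text{for all facilities }h,i\text{ and players }j,k. \tag{4}$$

For a set $O$ of facilities, let $r(j,O)=\min_{i\in O}r_{ij}$, with $r(j,\emptyset)=\infty$. We consider plans that open a nonempty set $O$ and assign each player $j$ to a nearest facility $\sigma(j)\in O$; any other assignment can be improved immediately. Such a plan costs $C(O)=f(O)+\sum_jr(j,O)$.

Let $\rho_i\ge0$ be the largest solution of $\sum_j(\rho_i-2r_{ij})^+=f_i$. Define a price cap for each player, and a capped cost for each set, by
$$a_j=\min_i(\rho_i+r_{ij}),\qquad \Phi(O)=f(O)+\sum_j\min\{a_j,r(j,O)\}.$$
Because $a_j-3r_{ij}\le\rho_i-2r_{ij}$, we have
$$\sum_j(a_j-3r_{ij})^+\le f_i\quad\text{for every }i. \tag{5}$$
Although $\Phi$ lets players go unserved at the price of their caps, a real plan can always match its value.

**Lemma 4.** *In a metric UFL game, for every set $O$, possibly empty, one can find in polynomial time a nonempty $O'\supseteq O$ with $C(O')\le\Phi(O)$.*

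**Algorithm 2** (Stabilizing or Improving a Plan)

*Step 1.* If $\Phi(O)<C(O)$, or $\Phi(O\setminus\{h\})<C(O)$ for some $h\in O$, apply Lemma 4 to that set and return the cheaper plan.

*Step 2.* Set $\delta_j=r(j,O)$ and $b_j=\min\{a_j,r(j,O\setminus\{\sigma(j)\})\}$.

*Step 3.* Return shares $\alpha_j\in[\delta_j,b_j]$ such that $\sum_{j:\sigma(j)=h}(\alpha_j-\delta_j)=f_h$ for each $h\in O$.

To see that Step 3 is possible, suppose Step 1 does not return. Then $\Phi(O)\ge C(O)$, so $a_j\ge\delta_j$ and hence $b_j\ge\delta_j$ for every $j$. For each $h\in O$,
$$0\le\Phi(O\setminus\{h\})-C(O)=\sum_{j:\sigma(j)=h}(b_j-\delta_j)-f_h.$$
The required shares therefore exist, and $\alpha(N)=C(O)$.

Set $d_{ij}=r_{ij}$ if $i=\sigma(j)$, and $d_{ij}=3r_{ij}$ otherwise. We claim that
$$\sum_j(\alpha_j-d_{ij})^+\le f_i\quad\text{for every }i. \tag{6}$$
For $i\notin O$, this follows from (5) and $\alpha_j\le a_j$. For $i\in O$, its own players contribute exactly $f_i$. Every other player contributes zero, because $\alpha_j\le b_j\le r_{ij}$.

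If a coalition $S$ opens $O_S$ and assigns $j$ to $\tau(j)\in O_S$, summing (6) over $O_S$ gives $\alpha(S)\le f(O_S)+\sum_{j\in S}d_{\tau(j)j}$. This proves our second main result.

**Theorem 3.** *In a metric UFL game, every optimal plan is stabilized by tripling its unused service costs and changing nothing else. For an arbitrary plan, Algorithm 2 runs in polynomial time and returns either a strictly cheaper plan or an allocation showing that this adjustment stabilizes it.*

Raising the unused opening costs as well preserves (6), so the full 3-surcharge also stabilizes the plan.

**Remark 2.** It is enough to raise an unused $r_{ij}$ to $\min\{3r_{ij},\max\{r_{ij},\alpha_j\}\}$, since (6) is then unchanged. One can also add the ranges of Theorem 3 to the UFL linear program of Liu et al. (2024). For an optimal plan, the restricted program is always feasible and finds a least-effort adjustment within those ranges.

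Unlike in Steiner tree games, doubling is insufficient here.

**Proposition 1.** *Some metric UFL game has an optimal plan that is not stabilized by any 2.12-adjustment that leaves opening costs unchanged.*

### 4.2. Adjustment for the Weighted Matching Game

In this game, the players are the vertices of a simple graph with weights $w\ge0$. A coalition earns the maximum weight of a matching on its vertices, so the core inequalities are reversed. A standard random bipartition argument gives the exact factor.

**Proposition 2.** *Every maximum-weight matching is stabilized by halving all weights outside it. For $K<2$, some matching game has an empty core under every weight vector in $[w/K,w]$.*

### 4.3. Games Without a Constant Factor

In the traveling salesman game, a coalition pays for a shortest tour through exactly its members and a depot. The coefficients are the pairwise distances. In the capacitated facility location game, each facility can serve only a limited number of players.

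**Theorem 4.**

*(i) For every $m\ge4$, there is a metric traveling salesman game with $n=3m-2$ players in which a $K$-adjustment can stabilize an originally optimal tour only if $K\ge(n+11)/18$.*

*(ii) For every $m\ge3$, there is a nonmetric UFL game with $n=\binom m2$ players in which a $K$-adjustment can stabilize an originally optimal plan only if $K\ge m-1$.*

*(iii) For every $n\ge3$, there is a metric capacitated facility location game whose core is empty under every $K$-adjustment, for every finite $K$.*

Metric traveling salesman games have constant-factor approximate cores (Faigle et al. 1998). Part (i) thus separates bounded cost adjustment from subsidization by a constant fraction of the cost.

## 5. Conclusion

In undirected Steiner games and metric UFL games, a constant surcharge on unused resources achieves efficiency, exact budget balance, and coalitional stability together. All coalitions face the same prices, and the authority neither spends nor collects anything extra. No such guarantee holds for traveling salesman or capacitated facility location games.

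Three questions remain open. First, the best oblivious factor for Steiner forests lies between 3 and 5, and rules that inspect unused links may do better for both trees and forests. Second, the best factor for metric UFL with fixed opening costs lies between 2.12 and 3. Third, we do not know whether a constant suffices when players require several edge-disjoint paths.

## Appendix. Proofs

**Proof of Lemma 1.** We verify Hall's condition. Let $Q$ be a set of edges from distinct classes. Make $Q$ a rooted forest by taking as the parent of $e\in Q$ the nearest edge of $Q$ above it, if there is one. Let $q_0$, $q_1$, and $q_2$ count its elements with no child, one child, and at least two children. Then $q_2\le q_0$.

For $e\in Q$, let $W(e)$ consist of the vertices below $e$ but not below any child of $e$. These sets are disjoint. Locate a slot of kind 1 or 2 at the foot of its leg, and a slot of kind 3 at the apex of its player.

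If $e$ has no child, its slots of kinds 1 and 2 are two distinct slots located in $W(e)$.

Suppose that $e$ has exactly one child $e'$. Since $\Lambda(e)\ne\Lambda(e')$, at least one of two cases occurs.

*Case 1: Some leg contains $e$ but not $e'$.* Its foot is below $e$ but not below $e'$. The legs with feet below $e'$ are consecutive in order 1. Hence the first and last legs of $\Lambda(e)$ cannot both have feet below $e'$. A slot of $e$ of kind 1 or 2 is therefore located in $W(e)$.

*Case 2: Some leg contains $e'$ but not $e$.* Its apex lies on the path between $e'$ and $e$. The apexes of all players using $e'$ lie on the path from $e'$ to the root. The deepest of them therefore also lies between $e'$ and $e$, so the third slot of $e'$ is located in $W(e)$. This case cannot occur in a Steiner tree game, where every apex is the root.

The classes represented by $Q$ consequently have at least $2q_0+q_1\ge|Q|$ distinct slots. Hall's theorem gives the assignment. ∎

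**Proof of Lemma 2.** Let $R_1,\dots,R_p$ be the distinct members of $\mathcal P$ that occur as first paths of edges in $F$, listed in their given order. Let $F_i$ be the edges of $F$ with first path $R_i$. Then $R_i$ contains $F_i$ and is disjoint from $F_h$ for $h>i$. By (i), every symmetric difference of paths of $\mathcal P$ contains all or none of each $F_i$.

Fix $P\in\mathcal P$ and start with $J=P$. For $i=p,p-1,\dots,1$, replace $J$ by $J\triangle R_i$ if $J$ contains $F_i$. This removes $F_i$ without affecting any $F_h$ with $h>i$. At the end, $J\subseteq T\setminus F$.

For each $R_i$ that was used, now take the symmetric difference with a path in $Y$ having the same ends. The resulting set lies in $(T\setminus F)\cup Y$ and has the same odd-degree vertices as $P$. Every component has an even number of odd-degree vertices, so this set connects the ends of $P$. ∎

**Proof of Lemma 3.** Let $F_k$ be the edges of $T_S$ assigned through slots of kind $k$. Two edges of $F_k$ with the same first leg, or the same first player when $k=3$, have the same assigned slot. They are therefore in the same class, so condition (i) of Lemma 2 holds for each $F_k$.

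Apply Lemma 2 to the paths $P_j$ in order 3, with $F=F_3$ and $Y=X$. It shows that $F_3\setminus X$ is removable. In a Steiner tree game, the nontrivial legs are the paths $P_j$ themselves. The same argument then shows that $F_1\setminus X$ and $F_2\setminus X$ are removable, which finishes that case.

For a forest game, call a vertex *active* if its rooted subtree contains a terminal of $S$. Call it a *fork* if it is not a terminal of $S$ and has at least two active children. The apex of each member of $S$ is a fork or a terminal of $S$.

At each fork, choose two active children. Descend through each until reaching the first fork or terminal of $S$. The descent is determined, because every other active vertex has exactly one active child. Put one of the two resulting paths in $Z_1$ and the other in $Z_2$.

These paths have no fork in their interiors, so they are pairwise edge-disjoint. Thus $Z_1\cap Z_2=\emptyset$. By induction from the leaves, each of $Z_1$ and $Z_2$ connects every fork to a terminal of $S$. Since $X$ connects all these terminals, $X\cup Z_h$ connects the ends of every leg of a member of $S$, for $h=1,2$.

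For $k,h\in\{1,2\}$, apply Lemma 2 to all legs in order $k$, with $F=F_k$ and $Y=X\cup Z_h$. The set $(T\setminus F_k)\cup X\cup Z_h$ connects the ends of every leg, so it serves $N$. As $Z_h\subseteq T$, the set
$$D_{kh}=F_k\setminus(X\cup Z_h)$$
is removable. Finally, $D_{k1}\cup D_{k2}=F_k\setminus X$ because $Z_1$ and $Z_2$ are disjoint. The four sets $D_{kh}$ and $F_3\setminus X$ are as required. ∎

**Proof of Theorem 2.** Group the edges of a minimal forest $T$ by the set of players whose paths contain them. Suppose there are $g$ groups, each of total cost 1. The rule charges some player $j$ at least $g/n$. Consider the graph $T+\ell$, where $\ell=s_jt_j$ is a new edge of cost 1. The rule's allocation is unchanged.

We show that $T$ is still optimal. Suppose a network serving $N$ omits a nonempty set $D\subseteq T$. It must contain $\ell$. The route of each player $k$ uses exactly the edges $P_k$ or $P_k\triangle P_j$ of $T$. An edge outside $P_j$ belongs to both sets for some $k$, so $D\subseteq P_j$. It follows that, for every $k$, either $D\cap P_k=\emptyset$ or $D\subseteq P_k$. Thus $D$ lies in one group and saves at most the cost of $\ell$.

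Player $j$ can buy $\ell$ alone at price $K$, so $K\ge g/n$.

For Steiner trees, take a complete binary tree with unit edges, the source at the root, and the $n$ players at the leaves. Here $g=2n-2$.

For Steiner forests, take a path $v_1,\dots,v_{2n}$ whose first and last edges cost 0 and whose other edges cost 1. Attach a leaf $u_i$ to each $v_i$ at cost $1/2$. Player $j$ has terminals $u_j$ and $u_{n+j}$. The groups correspond to the $n$ singletons, the sets $\{1,\dots,i\}$ for $2\le i\le n$, and the sets $\{i,\dots,n\}$ for $2\le i<n$. Each costs 1, and $g=3n-3$. Let $n\to\infty$ in both constructions. ∎

**Proof of Lemma 4.** Put $g_j=\min\{a_j,r(j,O)\}$. Then $g_j=\min_h(\eta_h+r_{hj})$, where $\eta_h=0$ for $h\in O$ and $\eta_h=\rho_h$ otherwise. By (4),
$$g_k\le g_j+r_{ij}+r_{ik}\quad\text{for all }i,j,k.$$

Suppose that $a_k<r(k,O)$ for some $k$, and let $i$ attain the minimum defining $a_k$. Then $i\notin O$ and $g_k=\rho_i+r_{ik}$. Consequently $g_j\ge\rho_i-r_{ij}$ for every $j$, and
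$$\Phi(O\cup\{i\})-\Phi(O)=f_i-\sum_j(g_j-r_{ij})^+\le f_i-\sum_j(\rho_i-2r_{ij})^+=0.$$

Add $i$ and repeat. Each facility is added at most once. The final set $O'$ satisfies $r(j,O')\le a_j$ for all $j$. It is therefore nonempty, and $C(O')=\Phi(O')\le\Phi(O)$. ∎

**Proof of Proposition 1.** Take facilities $0,1,\dots,m$ and an integer $0<k<m$. Put $\theta=k/m$, $B=\binom mk$, and $F=1.69$.

For each $k$-subset $R$ of $\{1,\dots,m\}$, create two players with service cost 1 to $R\cup\{0\}$ and 3 to all other facilities. Create also $\theta B$ *hub players*, with service cost 3 to facility 0 and 1 to all others. Costs in $\{1,3\}$ satisfy (4). Facility 0 costs $2BF$ to open, and every other facility costs $2B\theta$. All totals below are divided by $2B$.

Opening only facility 0 costs $F+1+3\theta/2$. Adding $b\ge1$ other facilities costs $b\theta$ and saves $\theta$. Opening $b\ge1$ other facilities without facility 0 costs
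$$b\theta+\theta/2+1+2p_b,\qquad p_b=\binom{m-b}{k}\Big/\binom mk.$$
Thus $\{0\}$ is optimal if $F\le(b-1)\theta+2p_b$ for all $b\ge1$.

Only $b\le1+2/\theta$ needs checking. For fixed $\theta$ and $b$, we have $p_b\to(1-\theta)^b$ as $m\to\infty$. As $\theta\to0$, the minimum of $(b-1)\theta+2(1-\theta)^b$ tends to
$$\min_{t\ge0}(t+2e^{-t})=1+\ln2>F.$$
Hence $\{0\}$ is optimal for suitable $k$ and $m$.

Suppose that a $K$-adjustment $d$ with unchanged opening costs stabilizes this plan, with allocation $\alpha$. Put $\beta_j=\alpha_j-d_{0j}$. Then $\beta(N)=F$, and the constraint for $N\setminus\{j\}$ gives $\beta_j\ge0$.

Let $S_i$ consist of the hub players and the players whose subset contains $i$. Every player belongs to at least a fraction $\theta$ of these $m$ coalitions. Some $i$ therefore has $\beta(S_i)\ge\theta F$, which gives $\alpha(S_i)\ge5\theta/2+\theta F$. By opening $i$, that coalition pays at most $\theta+3K\theta/2$. Thus $K\ge1+2F/3>2.12$. ∎

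**Proof of Proposition 2.** Let $M$ be a maximum-weight matching. Independently for each edge of $M$, place its ends on opposite sides of a bipartition, with both choices equally likely. Place the unmatched vertices independently and uniformly. Each edge outside $M$ crosses with probability $1/2$.

The matching $M$ has maximum weight in the bipartite graph of crossing edges. By Egerváry's duality theorem, there is $y\ge0$ with $y(N)=w(M)$ and $y_u+y_v\ge w_{uv}$ on every crossing edge. Its expectation $\alpha\ge0$ satisfies $\alpha(N)=w(M)$. It also satisfies $\alpha_u+\alpha_v\ge w_{uv}$ on $M$ and $\alpha_u+\alpha_v\ge w_{uv}/2$ elsewhere. Summing over any coalition's matching proves stability.

For the lower bound, take a unit triangle with adjusted weights $1\ge w_1\ge w_2\ge w_3\ge1/K$. Adding the three pair constraints gives $2w_1\ge w_1+w_2+w_3$, so $K\ge2$. ∎

**Proof of Theorem 4.** (i) Join the depot $u$ to a vertex $v$ by three internally disjoint paths of $m$ unit edges and by one direct edge of length $m-3$. All vertices except $u$ are players. Distances are shortest-path distances in this graph.

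Consider a closed walk visiting every vertex. On each of the three paths, its edge multiplicities have the same parity. If they are odd, that path contributes at least $m$ to the length. If they are even, at most one is zero, and the path contributes at least $2m-2$. A walk with an even path therefore has length at least $4m-2$. If all three paths are odd, parity at $u$ forces use of the direct edge. The minimum length is thus $4m-3$, attained exactly by the Euler tours of the graph.

Every optimal tour $H$ expands into such a walk, which visits each internal path vertex once. Hence $H$ contains the set $I$ of all $3(m-2)$ edges between consecutive internal vertices. Its other edges have original length $m+3$ in total. Any $K$-adjustment therefore satisfies $d(H)\ge d(I)+m+3$.

Each pair of paths gives a coalition tour through $u$. In one of these three tours, shortcut past $v$. Every player now lies on exactly two of the tours, and so does every edge of $I$. Their other edges have total original length at most 12. Adding the three core constraints gives $2d(H)\le2d(I)+12K$. Thus $K\ge(m+3)/6=(n+11)/18$.

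(ii) Take $m$ facilities with unit opening costs and one player for each pair of facilities. A player's service cost is 0 to its pair and 2 elsewhere. Leaving $b<m$ facilities closed costs $m-b+b(b-1)$, so every optimal plan closes exactly one, say facility $m$.

Let $d_i$ be the adjusted opening costs. The players whose pairs contain $i$ can be served at cost $d_i$. Each player belongs to two such coalitions, so stability requires $2\sum_{i<m}d_i\le\sum_{i\le m}d_i$. Hence $m-1\le d_m\le K$.

(iii) Take two facilities, each with capacity $n-1$ and opening cost 1, and let all service costs be zero. Let $0<d_1\le d_2$ be the adjusted opening costs. The grand coalition pays $d_1+d_2$, whereas each coalition of $n-1$ players pays $d_1$. Adding their $n$ constraints gives $(n-1)(d_1+d_2)\le nd_1$, which is impossible for $n\ge3$. ∎
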